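# Counting Modulo 3 by Walking on a Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether the sum of $n\ge 3$ bits is congruent to $r$ modulo 3 takes at most $3n-5-[(n+r)\equiv 0 \bmod 3]$ gates, if all binary Boolean operations are allowed. Knuth conjectured that this is the exact circuit size. Kulikov, Pechenev, and Slezkin proved the upper bound using ten small computer-verified circuits and a table of nine cases.

In this paper, we prove the same upper bound, for all $n\ge3$ and all $r$, from a single identity. The input is read as a walk on a triangle, and three gates per step suffice to track the visits of the walk to one vertex. A gate is saved when the walk starts at that vertex. The proof needs no computer verification and has no exceptional values of $n$.

## 1 Boolean Circuits

### 1.1 Exact Circuit Size

A *circuit* on inputs $x_1,\dots,x_n$ is a list of *gates*. Each gate applies one of the sixteen binary Boolean operations to two operands taken from the inputs and the earlier gates, and one gate is the output. We write $\operatorname{size}(f)$ for the least number of gates needed to compute $f$. For a statement $S$, the bit $[S]$ is its truth value.

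We consider the counting functions
$$\operatorname{MOD}_n^{3,r}(x_1,\dots,x_n)=[x_1+\dots+x_n\equiv r \bmod 3].$$
For example, the sum of three bits is divisible by 3 exactly when the bits are all equal, so the three-gate circuit $[x_1=x_2]\land[x_2=x_3]$ computes $\operatorname{MOD}_3^{3,0}$. From the optimal sizes for small $n$, obtained with SAT-solvers, Knuth [3, solution to exercise 480] conjectured that
$$\operatorname{size}(\operatorname{MOD}_n^{3,r})=3n-5-[(n+r)\equiv 0 \bmod 3]\quad\text{for } n\ge3,\ r\in\{0,1,2\}. \tag{1}$$

### 1.2 New Results

We give a short proof of the upper bound in (1), which is the main theorem of Kulikov, Pechenev, and Slezkin [5, Theorem 1].

- Their proof uses seven blocks and three exceptional circuits, 51 gates in all, and verifies each by running it on all inputs. The proof below repeats one three-gate step and justifies it in a few lines.
- They choose the blocks separately for each of the nine pairs $(n\bmod 3,\,r)$. Below, this pair only determines where a walk starts, which also accounts for the term $[(n+r)\equiv0 \bmod 3]$.

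The separate results of [5] on the sum and threshold functions are not considered here.

### 1.3 Related Work

Kojevnikov, Kulikov, and Yaroslavtsev [4] used SAT-solvers to obtain circuits of size $3n+O(1)$ for $\operatorname{MOD}_n^{3,r}$, built as chains of constant-size blocks. Before [5], the best bound was $3n-4$ (see [2, 3]). Recently, Chukhin, Golovnev, Kojevnikov, and Kulikov [1] raised Stockmeyer's lower bound $2.5n-O(1)$ [7] to $3n-11$, and they report a Lean-verified refinement that gives the lower bound in (1). For the upper bound, their paper refers to [5]. We know of no other proof of it, though we have not examined the Lean code accompanying [1].

Our recurrence was obtained by analyzing the nine-gate middle block of [5], and Section 2.2 describes the connection. Viewing a bit $x$ as the sign $1+x=\pm1$ modulo 3 is a standard device, used for example in [6] and [1]. Processing two inputs through their parity goes back at least to Stockmeyer's circuits for counting modulo 4 [7]. No result of these papers is used in the proof.

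## 2 New Circuits

### 2.1 Modulo-3 Function

**Theorem 1** (Kulikov, Pechenev, and Slezkin [5]). *If $n\ge3$ and $r\in\{0,1,2\}$, then*
$$\operatorname{size}(\operatorname{MOD}_n^{3,r})\le 3n-5-[(n+r)\equiv 0 \bmod 3].$$

**Proof.** Regard $\mathbb Z_3$ as the vertex set of a triangle, and define $p_0,\dots,p_n\in\mathbb Z_3$ by
$$p_0=-(n+r),\qquad p_i=p_{i-1}+1+x_i.$$
This walk moves by $+1$ when $x_i=0$ and by $-1$ when $x_i=1$. Let $t_i=[p_i=0]$. Since $p_n=x_1+\dots+x_n-r$, the bit we need is $t_n$.

We claim that, for $2\le i\le n$,
$$\boxed{\,t_i=\overline{t_{i-1}}\land\bigl(t_{i-2}\oplus[x_{i-1}=x_i]\bigr).\,} \tag{2}$$
If $p_{i-1}=0$, both sides are 0, because the walk never stays in place. Suppose that $p_{i-1}\neq0$.

- If $x_{i-1}\ne x_i$, the two steps cancel. Hence $p_i=p_{i-2}$ and $t_i=t_{i-2}$.
- If $x_{i-1}=x_i$, the two steps go in the same direction, so $p_{i-2},p_{i-1},p_i$ are the three vertices of the triangle. Hence exactly one of $p_{i-2},p_i$ is 0, and $t_i=t_{i-2}\oplus1$.

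This proves (2).

The bit $t_2$ is a function of $x_1$ and $x_2$, so one gate computes it. For $i=3,\dots,n$, we evaluate (2) with three gates:
$$a_i\gets[x_{i-1}=x_i],\qquad b_i\gets t_{i-2}\oplus a_i,\qquad t_i\gets\overline{t_{i-1}}\land b_i.$$
The bit $t_1$ needs no gate of its own. It occurs only in $b_3=t_1\oplus a_3$ and is a function of $x_1$, so $b_3$ is a single binary operation applied to $x_1$ and $a_3$. The circuit therefore has $1+3(n-2)=3n-5$ gates.

Finally, if $n+r\equiv0\bmod 3$, the walk starts at 0 and leaves it on the first step. Then $t_1=0$ on every input, so $b_3=a_3$ and the gate $b_3$ can be removed. ∎

As an illustration, Table 1 shows how the circuit begins. For $n=3$, its last column gives the whole circuit, with 3, 4, and 4 gates for $r=0,1,2$.

| $(n+r)\bmod 3$ | $t_1$ (no gate) | $t_2$ (one gate) | $t_3$ |
|:-:|:-:|:-:|:-:|
| 0 | $0$ | $x_1\oplus x_2$ | $\overline{t_2}\land[x_2=x_3]$ |
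| 1 | $\overline{x_1}$ | $x_1\land x_2$ | $\overline{t_2}\land(\overline{x_1}\oplus[x_2=x_3])$ |
| 2 | $x_1$ | $\overline{x_1\lor x_2}$ | $\overline{t_2}\land(x_1\oplus[x_2=x_3])$ |

**Table 1.** The first three bits $t_i$ for each starting vertex.

### 2.2 Comparison with the Known Blocks

This subsection is not needed for the proof. It shows how (2) sits inside the block $\operatorname{MID}_3$ of [5, Appendix A].

That block receives three inputs $x_1,x_2,x_3$ and a remainder $s$, encoded by the bit $z_0=[s=2]$ and a bit $z_1$ that equals $s$ whenever $s\ne2$. Six of its nine gates are parities or their negations. Substituting them into the other three and simplifying gives
$$
\begin{aligned}
\overline{g_2}&=\overline{z_0}\land(z_1\oplus x_1),\\
g_6&=g_2\land(z_0\oplus[x_1=x_2]),\\
g_9&=\overline{g_6}\land(\overline{g_2}\oplus[x_2=x_3]).
\end{aligned}
$$
Start the walk at $p_0=s+1$. Then $z_0=t_0$, and the first line says that $\overline{g_2}=[s+x_1\equiv1 \bmod 3]=t_1$. The other two lines are instances of (2), so $g_6=t_2$ and $g_9=t_3$.

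Thus the block performs three steps of the walk, with its parities grouped differently. The bit $t_i$ compares $x_1+\dots+x_i$ with a remainder that decreases by one at each step. A fixed encoding of remainders therefore fits the computation only at every third input. This explains why [5] has three kinds of first block and three kinds of last block, whereas the walk can start at any vertex and stop after any step.

## 3 Further Directions

For every odd $m\ge3$, counting modulo $m$ can be described by a walk with steps $\pm1$ on a cycle of length $m$. Identity (2) relies on the fact that two steps in the same direction visit all vertices, which holds only for $m=3$. It is natural to ask whether tracking a few more bits of the walk gives small circuits for $m=5$. Another question is whether the lower bound in (1), including its additive constant, has a proof short enough to check by hand.

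## References

1. N. Chukhin, A. Golovnev, A. Kojevnikov, and A. S. Kulikov. The exact circuit complexity of counting modulo 3. Preprint, arXiv:2612.45030.
2. E. Demenkov, A. Kojevnikov, A. S. Kulikov, and G. Yaroslavtsev. New upper bounds on the Boolean circuit complexity of symmetric functions. *Information Processing Letters*, 110(7):264–267, 2010.
3. D. E. Knuth. *The Art of Computer Programming, Volume 4, Fascicle 6: Satisfiability*. Addison-Wesley, 2015.
4. A. Kojevnikov, A. S. Kulikov, and G. Yaroslavtsev. Finding efficient circuits using SAT-solvers. In *SAT 2009*, LNCS 5584, pages 32–44. Springer, 2009.
5. A. S. Kulikov, D. Pechenev, and N. Slezkin. SAT-based circuit local improvement. In *MFCS 2022*. arXiv:2102.12579.
6. R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *STOC 1987*, pages 77–82.
7. L. J. Stockmeyer. On the combinational complexity of certain symmetric Boolean functions. *Mathematical Systems Theory*, 10:323–336, 1977.
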